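# Conservation and noncomputability of entropy in infinite classical Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study translation invariant gases of infinitely many Newtonian particles. For pair potentials of Lennard-Jones type (a singularity $r^{-a}$ with $a>2$ and an integrable tail), in every dimension, we prove that the Gibbs entropy per unit volume is constant along every translation invariant solution with bounded energy density. Uniqueness of the dynamics is not assumed. For a class of computable finite range potentials in three dimensions, we then construct a computable, non-ergodic initial state with computable energy and entropy densities. Its finite volume evolutions converge up to time $1$, but its coarse-grained Boltzmann entropy at time $1$ is a noncomputable number. The construction also gives a state of finite energy and entropy density from which two different solutions start.

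## 1 Introduction

Liouville's theorem implies that a finite Hamiltonian system keeps its Gibbs entropy. Statistical mechanics, however, deals with the limit of infinitely many particles, where information might escape to infinity. Ruelle [1] asked whether the evolution of an infinite classical system increases its entropy per unit volume. A second question is whether the entropy that we observe at finite resolution can be computed from the initial state.

Conservation of the entropy density at finite times was proved for quantum spin systems by Lanford and Robinson [2], and for one-dimensional gases with Lipschitz forces of finite range by Lanford [3]. Pozzoli and Raquépas [4] recently proved it for a class of anharmonic lattices. See [5] for its role in the approach to equilibrium. The usual method approximates the infinite motion by finite volume motions and applies upper semicontinuity of the entropy. Out of equilibrium, and under restrictions on the energy fluctuations, such approximations were constructed for singular potentials in two dimensions [6] and for bounded potentials in three [7]. Siegmund-Schultze [8] constructed translation invariant solutions from states of finite energy density, without uniqueness.

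On the side of computability, Pour-El and Richards [9] found computable data for the wave equation with a noncomputable solution. Weihrauch and Zhong [10] showed that this does not happen if the data are computable in the appropriate Sobolev norms. Moore [11] embedded Turing machines in the motion of a particle. Kim [12] brought these questions to entropy. He separated the conserved information from the information capacity needed to keep track of it, and designed a Hamiltonian on $\mathbb R^6$ for which the capacity outgrows every recursive function. He suggested that information can be conserved and still be out of reach of computation.

In this article we establish such a picture for gases with ordinary pair forces.

- For potentials of Lennard-Jones type, in any dimension, every translation invariant solution of bounded energy density conserves the entropy density (Theorem 1). This answers Ruelle's question at finite times for these gases.
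- For a class of computable finite range potentials in three dimensions, a specially prepared computable state evolves in unit time to a state whose Boltzmann entropy is not computable (Theorem 2).
- For the same potentials, solutions need not be unique (Theorem 3). Thus Theorem 1 covers solutions which the finite volume motions do not approximate.

To prove Theorem 1 we steer a finite volume motion along the given solution by small corrections. We show that an arbitrarily small number of bits per unit volume suffices. Counting such bits is an idea from control theory [13]. Theorems 2 and 3 use two older ideas, signalling by collisions [14] and disturbances that arrive from infinity [15]. Here they are made to work in a homogeneous gas with random initial data of finite energy and entropy density.

## 2 Entropy and information of an infinite gas

The particles have unit mass, positions $q_i\in\mathbb R^d$ and velocities $v_i$. We write $r_{ij}=|q_i-q_j|$. The equations of motion are
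$$\ddot q_i=-\sum_{j\ne i}\nabla\Phi(q_i-q_j).\tag{1}$$
Throughout, $\Phi$ is even and $C^2$ on $\mathbb R^d\setminus\{0\}$, and for some $a>2$ and $p>d$
$$|\nabla\Phi(x)|+\min(|x|,1)\,|\nabla^2\Phi(x)|\le C g(|x|),\qquad g(r)=\begin{cases}r^{-a-1},& r\le1,\\ r^{-p},& r\ge1.\end{cases}\tag{2}$$
The positive constants $c,C$ may change from line to line. We measure the energy of a particle by
$$E_i=1+|v_i|^2+\sum_{j:\,0<r_{ij}<1}r_{ij}^{-a}.$$

**Definition 1.** A potential satisfying (2) is of *Lennard-Jones type* if $\Phi(x)\ge c|x|^{-a}$ near $0$, $|\Phi(x)|\le C|x|^{-p}$ for $|x|\ge1$, and either $a>d$ or $\Phi\ge0$.

The potential $r^{-12}-r^{-6}$ in three dimensions is an example. For these potentials $\sum E_i$ is comparable with the Hamiltonian $H$. To see this, take $N$ particles and cut space into equal cubes $Q$ of diameter $\delta/2$, where $\delta\le1$. Let $n_Q$ be the occupation numbers. From $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$ we get
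$$\sum_{i,j}(1+r_{ij})^{-p}\le C\delta^{-d}\sum_Q n_Q^2\le C\delta^{-d}\Big(N+\delta^a\sum_{0<r_{ij}<\delta}r_{ij}^{-a}\Big).\tag{3}$$
If $a>d$ and $\delta$ is small, the repulsion therefore absorbs the negative part of $\Phi$. In either case of Definition 1,
$$H\le C\sum_iE_i,\qquad \sum_iE_i\le C(H+CN).\tag{4}$$

A *state* $\mu$ is a translation invariant probability measure on configurations with finitely many particles, at distinct positions, in each bounded region. We write $\rho$ for its particle density and put
$$E(\mu)=\mathbb E\sum_{q_i\in[0,1)^d}E_i .$$

**Definition 2.** A *solution* on $[0,T]$ is a random countable family of $C^1$ curves $q_i$ with translation invariant law and the following properties. Almost surely no two particles ever coincide, and the integrated form of (1) holds with the series absolutely integrable in time. The states $\mu_t$ at the times $t\in[0,T]$ have bounded energy density, that is, $\sup_tE(\mu_t)<\infty$.

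A solution need not be a function of its initial configuration. Let $f_i\ge0$ be a quantity attached to curve $i$ which is unchanged when the whole family is translated. Its density is
$$\langle f\rangle=\mathbb E\sum_{q_i(0)\in[0,1)^d}f_i .$$
Summing over pairs of unit cubes and using translation invariance gives two standard facts. One may replace $q_i(0)$ by $q_i(t)$ in this formula, and
$$\Big\langle\sum_jf_{ij}\Big\rangle=\Big\langle\sum_jf_{ji}\Big\rangle.\tag{5}$$
In particular $\rho$ is constant in time. The proof of (3) also gives $\langle\sum_j(1+r_{ij}(t))^{-p}\rangle\le CE(\mu_t)$.

We now define the two entropies. For a cube $\Lambda$, let $\Gamma_\Lambda=\bigsqcup_N(\Lambda\times\mathbb R^d)^N$, with the measure $dx=dq\,dv/N!$. Label the particles in $\Lambda$ at random. If their law has a density $f_\Lambda$, put $S_\Lambda(\mu)=-\int f_\Lambda\log f_\Lambda\,dx$. Otherwise put $S_\Lambda(\mu)=-\infty$. When $E(\mu)<\infty$, the *Gibbs entropy density*
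$$s(\mu)=\lim_{|\Lambda|\to\infty}S_\Lambda(\mu)/|\Lambda|\in[-\infty,\infty)$$
exists by subadditivity [16]. Its negative is the information per unit volume.

Let $K=\sum_i|v_i|$. The measure $e^{-K}dx$ is a multiple of a Poisson law. The Donsker–Varadhan formula for the relative entropy with respect to this law [17] reads
$$S_\Lambda(\mu)=\inf_G\Big\{\log\int_{\Gamma_\Lambda}e^{G-K}dx-\mathbb E_\mu(G-K)\Big\},\tag{6}$$
where $G$ runs over the bounded continuous symmetric functions.

For the coarse-grained entropy, partition velocity space into unit cubes centered at the points $m\in\mathbb Z^d$. Let $P_m$ be the density of particles with velocity in cell $m$, divided by $\rho$. The *Boltzmann entropy* is
$$S_B(\mu)=-\sum_mP_m\log P_m .$$
Positions play no role here because the state is homogeneous.

## 3 Conservation of information

**Theorem 1.** *Let $d\ge1$, and let $\Phi$ satisfy (2) with $a>2$ and $p>d$. Every solution in the sense of Definition 2 satisfies $s(\mu_t)=s(\mu_0)$ for all $t\in[0,T]$.*

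A change of the time unit multiplies $\Phi$ by a constant and shifts all the $s(\mu_t)$ by the same amount. Time reversal maps solutions to solutions and preserves $s$. So it is enough to take $T=1$ and prove $s(\mu_0)\le s(\mu_1)$.

We first find the time scale on which each particle must be followed. Put
$$b=\frac2{a+2},\qquad \gamma=\frac{a-2}{a+2}>0,\qquad\text{so that}\qquad ab=2-2b=1-b+\frac{ab}2=1+\gamma .$$
By (2) there is a constant $A$ such that $|\nabla\Phi(x)|\le Ag(|x|)$ and
$$|\nabla\Phi(x+z)-\nabla\Phi(x)|\le A\eta\,g(|x|)\quad\text{if } |z|\le2\eta\min(|x|,1),\ \ \eta\le\tfrac14.\tag{7}$$
Define
$$F_i(t)=A\sum_{j\ne i}g(r_{ij}(t)),\qquad D_i(t)=\min\Big(1,\inf_{j\ne i}r_{ij}(t)\Big),\qquad \Delta_i=\int_0^1|v_i|\,dt .$$
A dyadic interval $I\subset[0,1]$ is *calm* for particle $i$ if
$$D_i\ge|I|^b\ \text{ on } I\qquad\text{and}\qquad\int_IF_i\,dt\le\tfrac18|I|^{b-1}.\tag{8}$$

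**Lemma 1.** *The particles for which $I$ is not calm have density at most $C|I|^{1+\gamma}$.*

*Proof.* Let $\delta=|I|^b$. We may assume $2\delta<1$. The mean number of curves meeting a unit cube is at most $C\langle1+\Delta\rangle<\infty$. So $D_i$ is almost surely a minimum of finitely many Lipschitz functions. At almost every time with $D_i<1$ we have $|\dot D_i|\le|v_i|+|v_j|$ for a nearest neighbor $j$ of $i$.

Two particles which have $j$ as a nearest neighbor subtend an angle of at least $60^\circ$ at $q_j$. Hence the number of such particles is bounded in terms of $d$, and (5) gives $\langle|\dot D(t)|^2\rangle\le C$ for almost every $t$. The energy bound gives $\langle\mathbf 1\{D(t)\le2\delta\}\rangle\le C\delta^a$.

Suppose $D_i<\delta$ somewhere in $I$. Then either $D_i\le2\delta$ at the left end of $I$, or $\int_I|\dot D_i|\,\mathbf 1\{D_i\le2\delta\}\,dt\ge\delta$. By the Markov and Cauchy–Schwarz inequalities, these particles have density at most
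$$C\delta^a+C|I|\delta^{a/2-1}\le C|I|^{1+\gamma}.$$

If $D_i\ge\delta$ on $I$, then on $I$ we have $F_i\le C\delta^{-1}\big(E_i+\sum_j(1+r_{ij})^{-p}\big)$. By Markov's inequality, those of these particles which violate the second condition have density at most $C|I|\delta^{-1}|I|^{1-b}=C|I|^{1+\gamma}$. ∎

Fix $n\ge1$, and call the dyadic intervals of length $2^{-n}$ *basic*. For each particle, start from the basic intervals and halve every interval which is not calm, until all are calm. By Lemma 1 this ends almost surely with a finite partition $\mathcal P_i$. Write $|I|=2^{-k(I)}$, and call $I\in\mathcal P_i$ *short* if $k(I)>n$. Each short interval is half of an interval which is not calm, so
$$\Big\langle\sum_{I\in\mathcal P,\ I\text{ short}}k(I)\Big\rangle\le C\sum_{k>n}k\,2^{-\gamma k}.\tag{9}$$

The next lemma bounds the additional information capacity needed to follow the solution. A *code* is a list $w=(w_1,\dots,w_N)$ of binary words, possibly empty. Its total length is $|w|$. Let $X\in\Gamma_\Lambda$ be the initial configuration in $\Lambda$.

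**Lemma 2.** *There are numbers $\sigma_n\to0$ with the following property. For every $n$ and $\Lambda$, each code $w$ determines an injective volume preserving map $\Psi_w$ from a subset of $(\Lambda\times\mathbb R^d)^N$ into $(\Lambda\times\mathbb R^d)^N$. There are a random code $w$ and a division of the particles of $X$ into inner and outer ones such that $Y=\Psi_w(X)$ is almost surely defined, and:*

*(a) An inner particle is in $\Lambda$ at time $1$, and its phase point in $Y$ is within $2^{-n}$ of its true phase point at time $1$. An outer particle keeps its initial phase point in $Y$.*

*(b) For fixed $n$ and $|\Lambda|\to\infty$,*
$$\mathbb E\sum_{i\text{ outer}}(1+|v_i(0)|)=o(|\Lambda|),\qquad \mathbb E|w|\le\sigma_n|\Lambda|+o(|\Lambda|).$$

*Proof.* On the $m$th basic interval, $1\le m\le2^n$, we use the tolerance
$$\eta_m=4^{-n}16^{\,m-2^n}.$$
Let $R_i$ be the least integer with $R_i\ge\Delta_i+1$ and
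$$\int_0^1\sum_{j:\,r_{ij}(0)\ge R_i}|\nabla\Phi(q_i-q_j)|\,dt\le\eta_1/8.\tag{10}$$
It is finite because $\int_0^1F_i\,dt<\infty$. A particle of $X$ is *inner* if $\operatorname{dist}(q_i(0),\Lambda^c)>R_i$, and *outer* otherwise. Whenever $\langle f\rangle<\infty$, dominated convergence gives
$$\mathbb E\sum_{i\text{ outer}}f_i=\int_\Lambda\big\langle f\,\mathbf 1\{R\ge\operatorname{dist}(x,\Lambda^c)\}\big\rangle\,dx=o(|\Lambda|).\tag{11}$$
This proves the first part of (b).

*The maps.* A word is read in one of two ways, distinguished by its first bit. An outer word describes a piecewise linear function $z_i$, and we put $y_i(t)=q_i(0)+z_i(t)$. An inner word lists finitely many times, each with a translation of $(y_i,\dot y_i)$. The empty word is an inner word with no translations.

The inner particles start from their initial phase points and obey
$$\ddot y_i=-\sum_{j\le N,\ j\ne i}\nabla\Phi(y_i-y_j),$$
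with the listed translations applied at the listed times. The map $\Psi_w$ sends them to their phase points at time $1$ and leaves the outer particles unchanged. It is defined where this motion avoids the singularities and ends in $\Lambda$. An unreadable code has empty domain. For fixed outer coordinates, $\Psi_w$ is a composition of translations and time dependent Hamiltonian flows. So it is injective and preserves volume.

*The outer words.* Divide each $I\in\mathcal P_i$ into $1/\eta_1$ equal parts, and interpolate $q_i(t)-q_i(0)$ linearly. By (8) the error is at most $\eta_1|I|\int_IF_i\le\eta_1|I|^b/8$. Round the values at the nodes to a grid of mesh $c\eta_1|I|$. The resulting function satisfies
$$|y_i-q_i|\le\eta_1|I|^b\quad\text{on } I.\tag{12}$$
Describing it on $I$ takes at most $C_n(k(I)+\log(1+\Delta_i))$ bits. Since $\log(1+\Delta_i)\le k(I)+|I|\Delta_i$, the word has length at most $C_n(\sum_{I\in\mathcal P_i}k(I)+\Delta_i)$. This has finite density by (9). By (11), the outer words contribute $o(|\Lambda|)$ to $\mathbb E|w|$.

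*The inner words.* Let $\xi_i=y_i-q_i$. If $I\in\mathcal P_i$ lies in the $m$th basic interval, put
$$\|\xi_i\|_I=\frac{|\xi_i|+|I|\,|\dot\xi_i|}{\eta_m|I|^b}.$$
We arrange that $\|\xi_i\|_I\le1/16$ at the start of $I$, and claim that then $\|\xi_i\|_I<1$ throughout $I$.

Suppose the claim holds for all inner particles up to some time. Together with (8) and (12), it gives $|\xi_j|\le\eta_mD_j$ for every particle of $X$. So no singularity is met, and (7) applies to every pair. The force error on an inner particle $i$ is thus at most $\eta_mF_i$, plus the omitted force of the particles starting outside $\Lambda$. By (8) and (10), its integral over the elapsed part of $I$ is at most $\eta_m|I|^{b-1}/4$. Integrating twice gives
$$\|\xi_i\|_I\le\tfrac2{16}+\tfrac12<1 .$$
The claim follows by continuity, since there are only finitely many particles and intervals.

It remains to arrange the starting condition. At time $0$ we have $\xi_i=\dot\xi_i=0$. Let $I'$ follow $I$ in $\mathcal P_i$, and let $\eta'$ be the tolerance on $I'$. If both intervals are basic, the tolerance grows by a factor $16$ and nothing has to be done.

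Otherwise one of them is short. At the end of $I$ we have $|\xi_i|+|\dot\xi_i|\le\eta'2^{k(I)}$. A translation from a grid of mesh $c\eta'2^{-k(I')}$ reduces this sum to at most $\eta'|I'|/16$, which is enough. The time, the mesh and the translation can be written in $C\max(k(I),k(I'))$ bits, with $C$ depending only on $d$. If the last interval is short, we make one more such translation at time $1$, with $\eta'=4^{-n}$ and $k(I')=n$.

The final error is then at most $2^{-n}$, and $y_i(1),q_i(1)\in\Lambda$ because $R_i\ge\Delta_i+1$. This proves (a). An inner word has length at most $C\sum_{I\text{ short}}k(I)$, so (9) completes the proof of (b). ∎

*Proof of Theorem 1.* We may assume $s(\mu_0)>-\infty$. Fix a cube $B$, a bounded continuous symmetric function $G_B$ on $\Gamma_B$, and $0<\theta<1/2$. Let $\Lambda$ be a large cube tiled by translates of $B$, and let $G$ be the sum of the translates of $G_B$.

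The sum of $\theta^{|w|}$ over all codes with $N$ words is $(1-2\theta)^{-N}$. We bound the term of the random code by the sum over all codes, and use the injectivity and volume preservation of each $\Psi_w$. This gives
$$\mathbb E\,\frac{(1-2\theta)^N\theta^{|w|}e^{(G-K)(Y)}}{f_\Lambda(X)}\le\int_{\Gamma_\Lambda}e^{G-K}dx=\Big(\int_{\Gamma_B}e^{G_B-K}dx\Big)^{|\Lambda|/|B|}.$$
By Jensen's inequality,
$$S_\Lambda(\mu_0)+\mathbb E(G-K)(Y)\le\frac{|\Lambda|}{|B|}\log\int_{\Gamma_B}e^{G_B-K}dx+\mathbb E|w|\log\frac1\theta+\rho|\Lambda|\log\frac1{1-2\theta}.\tag{13}$$

We compare $Y$ with the true configuration at time $1$. By Lemma 2,
$$\mathbb EK(Y)\le|\Lambda|\big(\langle|v(1)|\rangle+2^{-n}\rho\big)+o(|\Lambda|).$$
The density is constant and all inner particles end in $\Lambda$. So the mean number of other particles in $\Lambda$ at time $1$ equals the mean number of outer particles, which is $o(|\Lambda|)$. Hence on average only $o(|\Lambda|)$ tiles contain such a particle, or an outer particle of $Y$.

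In any other tile, the two configurations differ by displacements of at most $2^{-n}$, unless a true particle is within $2^{-n}$ of the boundary of the tile. Almost surely no particle lies on that boundary. By continuity of $G_B$ and bounded convergence, the mean resulting error in $G_B$ tends to $0$ as $n\to\infty$. By translation invariance this is uniform over the tiles.

Divide (13) by $|\Lambda|$. Let $|\Lambda|\to\infty$, then $n\to\infty$, then $\theta\to0$. We obtain
$$|B|\,s(\mu_0)\le\log\int_{\Gamma_B}e^{G_B-K}dx-\mathbb E_{\mu_1}(G_B-K).$$
By (6), $s(\mu_0)\le S_B^{\rm Gibbs}(\mu_1)/|B|$, where $S_B^{\rm Gibbs}$ denotes $S_\Lambda$ for $\Lambda=B$. Letting $|B|\to\infty$ finishes the proof. ∎

The theorem also holds for $\Phi\in C^2(\mathbb R^d)$ with $|\nabla\Phi|+|\nabla^2\Phi|\le C(1+|x|)^{-p}$, if $E_i$ is defined with $a=0$. One takes $b=0$, $D_i=1$ and $g(r)=(1+r)^{-p}$. Lemma 1 with $\gamma=1$ is then Markov's inequality, and the rest is unchanged.

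We now apply Theorem 1 to the thermodynamic limit. Keep only the particles which start in $\Lambda=[-L,L]^d$, and let them move in $\mathbb R^d$ under their mutual forces. Translate the result by a uniformly distributed vector of $\Lambda$. Call its law at time $t$ the *finite volume evolution* $\mu_t^L$.

**Corollary.** *Let $\Phi$ be of Lennard-Jones type, $E(\mu)<\infty$ and $T>0$. Every sequence $L\to\infty$ has a subsequence along which the $\mu_t^L$, $t\in[0,T]$, converge weakly to the states of a solution starting from $\mu$. Hence every limit point of $\mu_t^L$ has entropy density $s(\mu)$.*

*Proof.* We use compactness, in the spirit of [8]. Take $T=1$ and put $\langle f\rangle_L=|\Lambda|^{-1}\mathbb E\sum_if_i$. By (4) and conservation of energy, the finite motion is global and $\langle E(t)\rangle_L\le C$. Thus $\langle\Delta^2\rangle_L\le C$. The proof of Lemma 1 applies to $\langle\cdot\rangle_L$ and gives
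$$\big\langle\mathbf 1\{\min_tD(t)<2^{-kb}\}\big\rangle_L\le C2^{-\gamma k}.$$

After the random translation, the mean sum of $f_i$ over the curves meeting a given unit cube is at most $C\langle f(1+\Delta)\rangle_L$. This has three consequences, all uniform in $L$.

- The mean number of these curves is bounded.
- By Cauchy–Schwarz, it is unlikely that one of them has large $\Delta_i$, large $|v_i(0)|$ or small $\min_tD_i$.
- Since $p>d$, the maximal force exerted in a fixed ball by the curves staying beyond distance $R$ has a mean which tends to $0$ as $R\to\infty$.

So with probability close to one, the curves meeting a given ball are bounded in number and in $C^2$ norm, and stay away from all other particles. The theorems of Arzelà–Ascoli and Prokhorov give a subsequence converging in law as locally finite families of $C^1$ curves. The same bounds let us pass to the limit in the integrated form of (1). Because the translation is uniform on a growing cube, the limit is translation invariant and starts from $\mu$. Fatou's lemma bounds its energy density. ∎

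## 4 Computability preliminaries

We use the notions of computable real number and computable function from [18]. In both cases an algorithm must return approximations with any requested accuracy. We need three standard facts.

- Integrals of computable functions over computable rectangles are computable.
- A strictly increasing computable function on a computable interval has a computable inverse.
- An ordinary differential equation can be solved to any accuracy if its right side is computable and has a known Lipschitz constant in a known region containing the solution.

**Definition 3.** A state is *computable* if there is an algorithm which computes $\mathbb E\exp(-\sum_i\varphi(q_i,v_i))$ from an integer $m$ and a program for a computable function $\varphi\ge0$ vanishing for $|q|>m$.

These expectations determine the state.

Let $\alpha:\mathbb N\to\mathbb N$ be an injective recursive function whose range is not recursive. Then
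$$\Omega=\sum_{k\ge0}2^{-\alpha(k)-2}\in(0,\tfrac12)\tag{14}$$
is not computable, although its partial sums form a computable sequence [18, 19]. Indeed, its binary digits decide membership in the range of $\alpha$.

## 5 Computability of the Boltzmann entropy

In this section $d=3$, and we assume the following.

**(R)** $\Phi$ is a radial potential of Lennard-Jones type, $\Phi(r)=0$ for $r\ge1$, $(r^2\Phi)'\le0$ near $r=0$, and $\Phi'$ is computable on $(0,\infty)$.

Examples are $\max(r^{-4}-1,0)^3$ and a Lennard-Jones potential with a computable smooth cutoff.

**Theorem 2.** *Under (R) there is a computable state $\mu$ with $E(\mu)<\infty$ and the following properties.*

*(a) Its particle density, its mean energy per unit volume, $s(\mu)$ and its Boltzmann entropy $S_B(\mu)$ are finite and computable.*

*(b) For $t\in[0,1]$, the finite volume evolutions $\mu_t^L$ converge as $L\to\infty$ to a state $\mu_t$, and $s(\mu_t)=s(\mu)$.*

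*(c) The Boltzmann entropy $S_B(\mu_1)$ is finite, larger than $S_B(\mu)$, and not computable.*

**Theorem 3.** *Under (R) there is a state of finite energy and entropy density from which two solutions on $[0,1]$ start, with different states at time $1$.*

We build a hierarchy of faster and sparser particles which normally pass one another without touching. If one of them is moved sideways by a suitable bounded amount, it moves $2^{21}$ slower ones sideways. However high this cascade starts, it reaches the lowest stage before time $1$.

### 5.1 Collisions

A *line* is a free motion $t\mapsto x+tv$, identified with $(x,v)\in\mathbb R^6$.

**Lemma 3.** *There is $u_*$ such that the following hold.*

*(a) A two-body collision with relative speed $u\ge u_*$ lasts less than $3/u$.*

*(b) Take incoming and outgoing pairs of velocities in a coordinate plane, with equal total momentum and energy, and relative speed $u\ge u_*$. They are realized by a collision in that plane whose four lines are within distance $2$ of the origin at time $0$.*

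*(c) On the set of energy at most $U^2$, $U\ge1$, the two-body flow over a time at most $2$ has Lipschitz constant at most $\exp(CU^2)$.*

*Proof.* The distance $r$ of the two particles satisfies
$$\frac{d^2}{dt^2}r^2=2u^2-\frac{4(r^2\Phi)'}r\ge u^2$$
for large $u$. This gives (a).

The outgoing relative velocity depends continuously on the impact parameter. It is reversed for impact parameter $0$ and unchanged for impact parameter $1$. By continuity and reflection, every direction in the plane occurs. Start the collision at time $0$ with the center of mass at the origin. By (a), the outgoing lines are at most $4$ apart at that time. This gives (b).

On the set in (c) we have $r\ge cU^{-2/a}$, where the force has Lipschitz constant $CU^{2+4/a}\le CU^4$. Apply Gronwall's inequality to $U^2|\delta q|+|\delta v|$. ∎

A *template of accuracy* $\varepsilon$ consists of four lines in the plane, with exactly the velocities prescribed in (b). Their positions at time $0$ are rational and of length less than $3$. The true collision of the two incoming lines must produce lines within $\varepsilon$ of the two outgoing ones. For computable velocities, a template can be found by searching through rational positions and solving the two-body problem. Lemma 3 guarantees that the search ends.

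### 5.2 The cascade

Let $\mathbf e_s$ be the coordinate vectors, with $s$ read modulo $3$. For a large integer $h_0$ and $s\ge0$, put
$$h_s=2^{7s}h_0,\qquad u_s=2^{10s}h_2/2,\qquad J=2^{21},\qquad \varepsilon_s=2^{-Mu_s^2}.$$
The integer $M$ is chosen in Section 5.3. A *site of stage* $s$ is a point $P$ with
$$P\cdot\mathbf e_s\in h_{s+2}(\mathbb Z+\tfrac12),\qquad P\cdot\mathbf e_{s+1}\in h_s(\mathbb Z+\tfrac12),\qquad P\cdot\mathbf e_{s+2}\in h_{s+1}(\mathbb Z+\tfrac12).$$
These sites have density $\rho_s=2^{-21s}\rho_0$, so
$$\rho_su_s^2=C\,2^{-s}.\tag{15}$$

The *children* of a site $P$ of stage $s+1$ are the points $P+(i+\frac12)h_s\mathbf e_{s+1}$, $0\le i<J$. Every site of stage $s$ is the child of exactly one parent.

The *axis* of a site $P$ of stage $s$ is $P+\mathbb R\mathbf e_s$. The sets $h_j(\mathbb Z+\frac12)$ are at least $h_0/2$ apart for different $j$. Comparing a common transverse coordinate, we see that two distinct axes are at least $h_0/2$ apart, unless they have stages $s$ and $s+1$ and cross at a site of stage $s$.

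Each site of stage $s$ has a *runner* with velocity $u_s\mathbf e_s$ and a *target* at rest. The *switch* at this site consists of two templates of accuracy $\varepsilon_s$, in a plane parallel to $\mathbf e_s$ and $\mathbf e_{s+1}$.

1. The parent's runner meets the runner of the site. The former stops, and the latter gets velocity $u_{s+1}\mathbf e_{s+1}+u_s\mathbf e_s$.
2. A time $100/u_s$ later, this particle meets the target. It returns to velocity $u_s\mathbf e_s$, and the target leaves with velocity $u_{s+1}\mathbf e_{s+1}$.

From then on we call the former target the parent's runner. The switch shifts the runner of the site by $\zeta_s$ along $\mathbf e_{s+1}$, and the parent's runner by $\chi_s$ along $\mathbf e_s$, where
$$|\zeta_s-102400|\le12,\qquad|\chi_s-100|\le12 .$$

The *lane* of a runner of stage $s$ is its displacement from its axis along $(\mathbf e_{s+1},\mathbf e_{s+2})$. We place the switches so that the runner is in lane
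$$(0,\zeta_{s+1})\ \text{ before its own switch},\qquad(\zeta_s,\ \zeta_{s+1}+i\chi_{s-1})\ \text{ after it}.\tag{16}$$
Here $i$ is the number of children it has passed, and the last term is absent for $s=0$.

Explicitly, let $P$ be a site of stage $s$ which is child number $i$. Use coordinates $(x,y,z)$ along $(\mathbf e_{s+1},\mathbf e_s,\mathbf e_{s+2})$ centered at $P$. The switch lies in the plane $z=\zeta_{s+1}$. The runner of $P$ arrives at $x=0$, and the parent's runner arrives at $y=\zeta_{s+2}+i\chi_s$.

Let $t(P)$ be the time of the first collision at $P$. The lines of successive switches join when
$$t(P)-t(\text{parent of }P)=\frac{(i+\frac12)h_s+O(1)}{u_{s+1}},$$
where the right side is a computable number depending only on $s$ and $i$. Let $R\ge100$ be an absolute constant bounding this $O(1)$, all lanes, and the distance of every collision from its site. We take $h_0$ much larger than $R$ and $u_*$.

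Define $t(P)$ as the sum of these differences along the chain of ancestors of $P$. Then
$$\frac{h_s}{4096}\le u_st(P)\le u_s\sum_{j\ge s}\frac{h_{j+3}}{u_{j+1}}=\frac{h_{s+2}}7.\tag{17}$$
In particular $0<t(P)\le2/7$. The runner of $P$ has coordinate $P\cdot\mathbf e_s+u_s(t-t(P))+O(R)$ along its axis. So runners on one axis keep their order and stay at least $h_{s+2}/2$ apart.

Finally, each site $P$ of stage $0$ has a *detector* at rest. It lies $h_2/8+O(R)$ beyond $P$, in the path of the shifted runner. By one more template of accuracy $\varepsilon_0$, the runner gives it the velocity
$$\mathbf w=\frac4{u_0}\mathbf e_0+\sqrt{4-16/u_0^2}\;\mathbf e_1$$
and continues with $u_0\mathbf e_0-\mathbf w$. This conserves momentum and energy, and it happens before time $3/5$.

We use the following *designs*, each a prescription of lines and collisions for $0\le t\le1$.

- In $\mathcal D_\infty$ all these collisions take place.
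- In $\mathcal D_{\rm free}$ the initial lines are the same as in $\mathcal D_\infty$, and there are no collisions.
- In $\mathcal D_k$, $k=0,1,\dots$, the stages above $k$ and the targets of stage $k$ are removed. The runners of stage $k$ start on the lines on which they would leave their own switches. All the later collisions take place.

**Lemma 4.** *In each design, two particles are more than $50$ apart at every time in $[0,1]$, unless they are on the two incoming or the two outgoing lines of one collision.*

*Proof.* Runners on one axis are far apart. A runner of stage $0$ travels only about $h_2/2$, so by (17) it reaches no site or detector except its own. In $\mathcal D_{\rm free}$ it misses its own detector by about $\zeta_0$. Because the axes are separated, it remains to examine the ball of radius $10R$ about a site $P$. Let $P$ have stage $s$ and be child number $i$, and use the coordinates above.

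In $\mathcal D_{\rm free}$, runners of stage $s+1$ have $z=0$. Runners of stage $s$ have $(x,z)=(0,\zeta_{s+1})$. The target has $z=\zeta_{s+1}$ and $|x-\zeta_s|\le6$. These are all far apart.

In $\mathcal D_k$ with $s=k$, only runners of one axis enter the ball. In the remaining cases the switch at $P$ takes place. Its three particles satisfy the claim by construction. We check the other runners.

Another runner of stage $s$ has already passed all its children. So it has $z=\zeta_{s+1}+J\chi_{s-1}$. Another runner of stage $s+1$ which has not been shifted has $z=0$. These two planes are far from each other and from the plane of the switch.

Now consider another runner of stage $s+1$ which has been shifted. The runner of $P$ is in the ball only while $|t-t(P)|\le CR/u_s$. During that time the parent's runner is within $C2^{10}R$ of $P$, so the runner under consideration is far away. Thus it could only meet the particle at rest.

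Call $y=\zeta_{s+2}+j\chi_s$ lane number $j$. If our runner passes before the switch, it has not reached its own site and is in lane $0$. The target is then within $6$ of lane $i+1\ge1$. If it passes after the switch, it is in lane $J$. The stopped particle is then within $6$ of lane $i\le J-1$. In both cases the distance is at least $82$. ∎

### 5.3 The initial state

To obtain translation invariance, take independent random variables $\omega$, uniform on $[0,h_0)^3$, and $\omega_j$, uniform on $\{0,\dots,127\}^3$. Translate the sites of stage $s$ by $\omega+\sum_{j\le s+1}h_j\omega_j$. Later terms would be periods of these sites, so the relation of parent and child is preserved. This random shift is the Haar measure on the inverse limit of the tori $\mathbb R^3/h_j\mathbb Z^3$. Hence the designs have translation invariant laws.

Next add to the initial phase point of each particle of stage $s$ an independent vector, uniform on $[-\varepsilon_s,\varepsilon_s]^6$. Call the resulting states $\mu^{(k)}$, $k=0,1,\dots,\infty$. The designs $\mathcal D_\infty$ and $\mathcal D_{\rm free}$ both give $\mu^{(\infty)}$.

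**Lemma 5.** *For large $M$, each design is followed by a solution with these perturbed initial data. This solution has only the prescribed collisions, and its lines are within $1/100$ of those of the design.*

*Proof.* For $\mathcal D_{\rm free}$ this follows from Lemma 4.

For $\mathcal D_k$, calculate the collisions as isolated two-body problems, going down the stages and through the children of each site in order. Let $\delta_s$ be the largest error of a line at stage $s$, including the detector collisions when $s=0$. A runner passes $J$ switches of its children, and after its own switch it never meets a higher stage. By Lemma 3(c), as long as the errors are below $1$,
$$\delta_s\le A_s(\delta_{s+1}+\varepsilon_s),\qquad A_s=\exp(Cu_s^2),\qquad\delta_{k+1}=0,$$
with $C$ independent of $M$ and $k$. Since $A_0\cdots A_j\le\exp(2Cu_j^2)$, we can choose $M$ so that $A_0\cdots A_j\varepsilon_j<2^{-j}/200$ for all $j$. Then every $\delta_s$ is less than $1/100$.

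By Lemma 3(a), each collision stays within distance $10$ of its designed place, so successive collisions of a particle do not overlap. By Lemma 4, all other pairs remain more than $10$ apart. The motion therefore solves (1).

Now use the same random variables for all $k$. The same recursion shows that the lines at a stage $s<k$ differ between $\mathcal D_k$ and $\mathcal D_{k+1}$ by at most $C2^{-k}$. So they converge as $k\to\infty$. By continuity the limiting lines are joined by exact two-body collisions, and they follow $\mathcal D_\infty$.

All these motions have translation invariant laws. A particle of stage $s$ always has $E_i\le Cu_s^2$, so the energy density is bounded by (15). ∎

The state of Theorem 2 is
$$\mu=\sum_{k\ge0}2^{-\alpha(k)-2}\mu^{(k)}+(1-\Omega)\,\mu^{(\infty)}.$$
Let $\kappa$ be the random index of this mixture. The particles of stages at most $s$ depend on $\kappa$ only through $\min(\kappa,s+1)$. The law of this variable is computable, since it involves only a partial sum of (14).

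*Computability and proof of Theorem 2(a).* A particle of stage above $s$ lies in $\{|q|\le m\}$ with probability at most $Cm^32^{-21s}$. The series defining $t(P)$ converges geometrically. So the expectation in Definition 3 equals, up to a known small error, a finite sum of integrals of computable functions over rectangles. Thus $\mu$ is computable.

The densities $n_s$ of the particles of stage $s$ form a computable sequence, and $n_s\le3\rho_s$. No pair interacts at time $0$. By (15), the series for the particle density, the energy per unit volume and $S_B(\mu)$ all converge at a known geometric rate. We claim that
$$s(\mu)=\sum_{j\ge0}6n_j\log(2\varepsilon_j).\tag{18}$$
By (15), this too is finite and computable.

Given $\kappa$ and the shift, the particles are independent and uniform on disjoint boxes. A box of stage $j$ with a fraction $\lambda$ inside $\Lambda\times\mathbb R^3$ contributes $6\lambda\log(2\varepsilon_j)-(1-\lambda)\log(1-\lambda)$ to the conditional entropy. Conditioning does not increase entropy on average. This gives the lower bound in (18).

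For the upper bound, fix a stage $l$ and $\delta>0$. The entropy is at most the sum of the entropies of the stages $j\le l$ and of the stages $j>l$. A variable with finitely many values determines $\min(\kappa,l+1)$ and the centers of all boxes of stage at most $l$ to within $\delta$. Given this variable, each enlarged box inside $\Lambda\times\mathbb R^3$ holds exactly one of these particles. So the first part has entropy density at most $\sum_{j\le l}6n_j\log(2\varepsilon_j+2\delta)$.

The second part has particle density $\nu=\sum_{j>l}n_j$. Comparison with the measure $\nu^Ne^{-K}dx$ bounds its entropy density by
$$\nu\log(1/\nu)+8\pi\nu+C\sum_{j>l}n_ju_j .$$
Let $\delta\to0$ and then $l\to\infty$. This proves (18). ∎

*Proof of Theorem 3.* The same calculation shows that $\mu^{(\infty)}$ has finite energy and entropy density. By Lemma 5, solutions following $\mathcal D_{\rm free}$ and $\mathcal D_\infty$ both start from it. Only the second has particles with velocity near $2\mathbf e_1$ at time $1$. ∎

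### 5.4 Time evolution of the entropy

*Proof of Theorem 2(b).* If $\kappa=\infty$, every finite part of the initial configuration moves freely. So the limit is the solution following $\mathcal D_{\rm free}$.

Let $\kappa=k<\infty$, and let constants depend on $k$. We must show that the disturbance from the boundary of $\Lambda$ does not fill the volume. A *tree* is the set of particles belonging to one site of stage $k$ and its descendants. In the solution of Lemma 5, trees have bounded size, diameter and speeds, and different trees stay more than $10$ apart.

In the finite volume motion, call a tree *damaged* at time $t$ in either of two cases. The first is that it is cut by the boundary of $\Lambda$ at time $0$. The second is that one of its particles has by time $t$ been within distance $1$ of another tree. Let $Z(t)$ be the number of damaged trees. Then $Z(0)\le CL^2$, and undamaged trees follow the solution of Lemma 5 exactly.

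The trees damaged at time $t'$ form an isolated system during $[0,t']$. Its energy is at most $CZ(t')$. By (4), the sum of its speeds is at most $CZ(t')$ throughout this interval.

Choose $\tau$ so small that undamaged particles move less than $1$ in time $\tau$. For each tree undamaged at time $t$, take the $2$-neighborhood of its positions at time $t$. These neighborhoods are more than $6$ apart. Such a tree can become damaged by time $t+\tau$ only if a particle of another tree, itself damaged by then, enters its neighborhood.

A particle which travels a length $\ell$ visits at most $1+\ell$ neighborhoods. If its own tree was undamaged at time $t$, it starts in its own neighborhood and visits at most $\ell$ others. Hence
$$Z(t+\tau)\le CZ(t)+C\tau Z(t+\tau).$$
Taking $C\tau\le1/2$ and iterating gives $Z(1)\le CL^2$.

So all but $O(L^2)$ of the particles follow the infinite solution. After the random translation, the two configurations agree in any fixed ball with probability tending to $1$. Summing over $k$ by dominated convergence, we find that $\mu_t^L$ converges to the corresponding mixture of solutions. Its entropy density is constant by Theorem 1. ∎

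*Proof of Theorem 2(c).* At time $1$ all collisions are over. A completed switch only permutes the designed velocities, so it does not change the $P_m$. A detector collision takes two particles from the cells $0$ and $u_0\mathbf e_0$ to the previously empty cells $2\mathbf e_1$ and $u_0\mathbf e_0-2\mathbf e_1$. These collisions occur at all sites of stage $0$ if $\kappa<\infty$, and at none otherwise.

Let $P'$ and $P''$ be the initial probabilities of the cells $0$ and $u_0\mathbf e_0$. They are computable, and $P'\ge P''=\rho_0/\rho$. Each of the two cells loses the probability $\Omega P''$. With $\phi(y)=-y\log y$,
$$S_B(\mu_1)-S_B(\mu)=W(\Omega P''),$$
where
$$W(x)=\phi(P'-x)+\phi(P''-x)+2\phi(x)-\phi(P')-\phi(P'').$$
The function $W$ is computable, $W(0)=0$, and
$$W'(x)=\log\frac{(P'-x)(P''-x)}{x^2}>0\qquad\text{for }0<x<P''/2 .$$
So the Boltzmann entropy has increased. If $S_B(\mu_1)$ were computable, inverting $W$ would compute $\Omega$, which is impossible. ∎

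## 6 Summary

For gases of Lennard-Jones type in any dimension, the Gibbs entropy density is constant at finite times along every translation invariant solution of bounded energy density. Disturbances can arrive from infinity, but the information needed to follow them has zero density. Hard cores, Coulomb forces and the limit $t\to\infty$ are not covered.

In three dimensions, under (R), a change in an arbitrarily small fraction of the particles can alter the velocity distribution by a fixed amount in unit time. This gives a computable state whose Gibbs entropy density stays at a computable value while its Boltzmann entropy increases by a noncomputable amount. The state is a non-ergodic mixture with long range order, and we make no such claim for weakly correlated initial states.
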